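# A Short Proof of the Completely Positive Representation of Conic QCQPs

Claude

*Autonomous unpublished manuscript*

**Abstract** Bai, Mitchell and Pang considered the minimization of a quadratic function subject to linear equations, a closed convex cone constraint, and one quadratic constraint $q(x)\le 0$, where $q$ is nonnegative wherever the other constraints hold. They proved that this problem is equivalent to its completely positive relaxation, provided the objective matrix is copositive on those recession directions of the linear and conic constraints along which $q$ has zero curvature. We give a short, self-contained proof of the full theorem, covering feasibility, optimal values, optimal solutions and attainment, with no boundedness assumption. The proof treats the objective as one more constraint. All four conclusions then follow from one fact: lexicographically nonnegative vectors that sum to zero are all zero. We also derive their completely positive reformulation theorem for arbitrary conic QCQPs, without convexifying the objective.

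**Keywords** QCQP · Completely Positive Representation · Lexicographic Order · Complementarity Constraints

## 1 Introduction

A conic quadratically constrained quadratic program, or conic QCQP, asks for the minimum of a quadratic function over the points of a closed convex cone that satisfy given linear and quadratic constraints. Burer [5,6] showed that important classes of these problems can be written as linear programs over a cone of completely positive matrices. Burer and Dong [7] treated general QCQPs under a boundedness assumption.

Bai, Mitchell and Pang [4] removed that assumption. Their central result [4, Theorem 4] concerns a single quadratic constraint whose function is nonnegative over the linear and conic constraints, and it requires a copositivity condition on the objective. From it they deduce that every conic QCQP has a completely positive reformulation [4, Theorem 7]. The central result has since been extended to polynomial problems [13] and applied to linear neural networks [12].

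The proofs known to us have two stages: they first describe the feasible region of the lifted problem, and then optimize over that description. In [4], a decomposition result from [6] and a lemma on rays show that this region is the sum of a convex hull of lifted points and a cone of lifted directions. The four conclusions are then extracted in turn.

The most economical alternative we know is the geometric approach of Kim, Kojima and Toh [9]; see also the account in [8]. One shows that the constraints cut out a chain of faces, that a face is the convex hull of the generators it contains, and that the relevant slice of the face splits into points and directions. This gives equality of the optimal values for feasible problems. Feasibility is treated separately in [3], as is the existence of a common optimal solution under dual strict feasibility. Related results appear in [11] for polynomial problems and in [14] for linearly constrained quadratic programs.

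Our proof has one stage. Given a lifted feasible point of value $w$, we regard "objective $=w$" as a third equation, placed after the linear and the quadratic constraints. To each rank-one term of the point we attach its three residuals, and these vectors sum to zero. Unless the QCQP has a feasible point of value below $w$, they are all lexicographically nonnegative, and so they all vanish. The whole theorem is read off from this. We need no description of the lifted region, no facial structure, and no separate analysis of optimal solutions.

The ingredients are not new.

- Arguing on the terms of a rank-one decomposition is the method of [5].
- The aggregation of the linear equations into one squared residual appears in [2].
- Our one-line argument along a ray is that of [4, Lemma 2], and we include it in full.
- The closest idea is the *hierarchy of copositivity* of Arima, Kim and Kojima [1], also used in [9,11]. It asks each constraint form to be nonnegative on the common zeros of the preceding ones, which amounts to lexicographic nonnegativity of the constraints.
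- The link between faces and the lexicographic order is classical [10], and a shifted objective appears in the dual problem of [3].

Our contribution is to put the objective, shifted by the value of the given lifted point, into the hierarchy itself. This removes the second stage.

Section 2 defines the two problems, Section 3 proves their equivalence, and Section 4 treats complementarity constraints and general QCQPs. No result from the literature is used in the proofs.

## 2 The Quadratic Problem and Its Lifting

Let $\mathcal K\subseteq\mathbb R^n$ be a closed convex cone and let $\mathcal M\triangleq\{x\in\mathbb R^n : Ax=b\}$. Given symmetric matrices $Q^0$ and $Q$, consider

$$
\begin{array}{ll}
\underset{x\in\mathcal K\cap\mathcal M}{\text{minimize}} & q_0(x)\triangleq c^Tx+\tfrac12x^TQ^0x\\[3pt]
\text{subject to} & q(x)\triangleq h+a^Tx+\tfrac12x^TQx\le 0 .
\end{array}\tag{1}
$$

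**Definition 1** Following [4], problem (1) is an *nSp0-QCQP* if $q\ge0$ on $\mathcal K\cap\mathcal M$. Its feasible region is then

$$\Gamma\triangleq\{x\in\mathcal K\cap\mathcal M : q(x)=0\}.$$

We also set

$$L\triangleq\{d\in\mathcal K : Ad=0,\ d^TQd=0\},$$

and we call $Q^0$ *copositive over* $L$ if $d^TQ^0d\ge0$ for every $d\in L$.

The completely positive cone is $\mathcal{CP}_{1+n}(\mathcal K)\triangleq\operatorname{conv}\{yy^T : y\in\mathbb R_+\times\mathcal K\}$. Nonnegative weights can be absorbed into $y$, so its members are the finite sums of such matrices $yy^T$. The lifting of (1) is the convex program

$$
\begin{array}{ll}
\underset{x,\,X}{\text{minimize}} & c^Tx+\tfrac12\langle Q^0,X\rangle\\[3pt]
\text{subject to} & Ax=b,\qquad \operatorname{diag}(AXA^T)=b\circ b,\\[3pt]
& h+a^Tx+\tfrac12\langle Q,X\rangle=0,\\[3pt]
\text{and} & \begin{pmatrix}1&x^T\\ x&X\end{pmatrix}\in\mathcal{CP}_{1+n}(\mathcal K),
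\end{array}\tag{2}
$$

where $\circ$ is the entrywise product. This is program (12) of [4]. It is a relaxation of an nSp0-QCQP (1): each $\xi\in\Gamma$ gives a feasible point $(\xi,\xi\xi^T)$ of value $q_0(\xi)$.

## 3 Exactness of the Lifting

A vector is *lexicographically nonnegative* if it is zero or its first nonzero component is positive. If finitely many such vectors sum to zero, then all of them are zero. Otherwise the sum would be positive in the first position at which any of them is nonzero.

**Proposition 1** *Let (1) be an nSp0-QCQP with $Q^0$ copositive over $L$, and let $(x,X)$ be feasible in (2) with objective value $w$. If no point of $\Gamma$ has $q_0<w$, then $x$ is a convex combination of points of $\Gamma$ at which $q_0=w$.*

*Proof* The cone constraint provides finitely many $t_j\ge0$ and $z_j\in\mathcal K$ with

$$\sum_j t_j^2=1,\qquad \sum_j t_jz_j=x,\qquad \sum_j z_jz_j^T=X .$$

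In particular, $x\in\mathcal K\cap\mathcal M$. Define

$$
F_j\triangleq\begin{pmatrix}
\|Az_j-t_jb\|^2\\[2pt]
ht_j^2+t_j\,a^Tz_j+\tfrac12z_j^TQz_j\\[2pt]
-wt_j^2+t_j\,c^Tz_j+\tfrac12z_j^TQ^0z_j
\end{pmatrix},
\quad\text{so that}\quad
\sum_jF_j=\begin{pmatrix}
\operatorname{tr}(AXA^T)-2b^TAx+\|b\|^2\\[2pt]
h+a^Tx+\tfrac12\langle Q,X\rangle\\[2pt]
-w+c^Tx+\tfrac12\langle Q^0,X\rangle
\end{pmatrix}=0 .
$$

Each $F_j$ is lexicographically nonnegative. Its first component is a square, and for the other two there are two cases.

- If $t_j>0$, put $\xi_j\triangleq z_j/t_j\in\mathcal K$. Then $F_j=t_j^2\,\big(\|A\xi_j-b\|^2,\ q(\xi_j),\ q_0(\xi_j)-w\big)^T$. If $A\xi_j=b$, then $q(\xi_j)\ge0$. If also $q(\xi_j)=0$, then $\xi_j\in\Gamma$, so $q_0(\xi_j)\ge w$.

- If $t_j=0$, then $F_j=\big(\|Az_j\|^2,\ \tfrac12z_j^TQz_j,\ \tfrac12z_j^TQ^0z_j\big)^T$. If $Az_j=0$, then $q(x+sz_j)\ge0$ for all $s\ge0$, so the coefficient $\tfrac12z_j^TQz_j$ of $s^2$ is nonnegative. If it is also zero, then $z_j\in L$, so $z_j^TQ^0z_j\ge0$.

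Hence every $F_j$ is zero. Thus $\xi_j\in\Gamma$ and $q_0(\xi_j)=w$ whenever $t_j>0$, and $x=\sum_{t_j>0}t_j^2\,\xi_j$ is the required convex combination. □

The theorem of Bai, Mitchell and Pang [4, Theorem 4] follows at once.

**Theorem 1** *Let (1) be an nSp0-QCQP with $Q^0$ copositive over $L$. Then:*

1. *Problems (1) and (2) are both feasible or both infeasible.*
2. *They have the same optimal value, finite or infinite.*
3. *If $(\bar x,\bar X)$ solves (2), then $\bar x$ is a convex combination of optimal solutions of (1).*
4. *One of the problems attains its optimal value exactly when the other does.*

*Proof* By Proposition 1, for each feasible point of (2) of value $w$, some point of $\Gamma$ has $q_0<w$ or $q_0=w$. Since (2) relaxes (1), parts 1 and 2 follow.

If $(\bar x,\bar X)$ solves (2), its value is the infimum of $q_0$ on $\Gamma$. So Proposition 1 applies, and it gives part 3 and attainment in (1). Conversely, if $\xi$ solves (1), then $(\xi,\xi\xi^T)$ solves (2) by part 2. □

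The proof is now complete. The remark and the example below only comment on it.

*Remark 1* The description of the lifted region is not needed, but it can be recovered. Delete the third component of $F_j$, together with both assumptions on the objective. The same argument shows that each term has either $t_j>0$ and $z_j/t_j\in\Gamma$, or $t_j=0$ and $z_j\in L$. This is the nontrivial inclusion in [4, Proposition 3]. □

The vector $F_j$ plays the role of a Lagrangian in which each component has infinitely greater weight than the next. Finite weights would not be enough.

*Example 1* Minimize $x$ over $\mathcal K=\mathbb R$ subject to $x^2\le0$, with no linear equations. Here $L=\{0\}$ and the optimal value is $0$. There is no real $\mu$ for which $x+\mu x^2$ is nonnegative on $\mathbb R$. However, $(0,x^2,x)^T$ is lexicographically nonnegative for every $x$. □

## 4 Specializations of Theorem 1

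### 4.1 Complementarity constraints

Let $x=(x^0,x^1,x^2)$ range over $\mathcal K=\mathcal K^0\times\mathcal K^1\times(\mathcal K^1)^*$, where $\mathcal K^0$ and $\mathcal K^1$ are closed convex cones and the asterisk denotes the dual cone. The function $q(x)=\langle x^1,x^2\rangle$ is nonnegative on $\mathcal K$, so a quadratic program with the constraints $Ax=b$ and $x^1\perp x^2$ is an nSp0-QCQP. As in [4], Theorem 1 applies whenever $Q^0$ is copositive over $L$, and in particular whenever the objective is convex.

### 4.2 Arbitrary conic QCQPs

Let $\tilde{\mathcal K}\subseteq\mathbb R^{\tilde n}$ be a closed convex cone and let $M^0,\dots,M^m$ be arbitrary symmetric matrices. Consider

$$
\begin{array}{ll}
\underset{\tilde x\in\tilde{\mathcal K}}{\text{minimize}} & f_0(\tilde x)\triangleq(g^0)^T\tilde x+\tfrac12\tilde x^TM^0\tilde x\\[3pt]
\text{subject to} & H\tilde x=p\\[3pt]
\text{and} & f_i(\tilde x)\triangleq\nu_i+(g^i)^T\tilde x+\tfrac12\tilde x^TM^i\tilde x\le0,\qquad i=1,\dots,m .
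\end{array}\tag{3}
$$

As in [4, Theorem 1], which builds on [7], we make the constraints convex by introducing a variable that stands for $\|\tilde x\|^2$. In [4] the objective is also made convex, in order to obtain copositivity over $L$. That step can be omitted, because every direction in $L$ turns out to have $\tilde x=0$.

Choose $\lambda\ge0$ large enough that $\tfrac12M^i+\lambda I$ is positive semidefinite for $i=1,\dots,m$, and write $\tfrac12M^i+\lambda I=R_i^TR_i$ with $R_i\in\mathbb R^{\tilde n\times\tilde n}$. Let

$$\mathcal R\triangleq\{(\alpha,\beta,y)\in\mathbb R_+\times\mathbb R_+\times\mathbb R^{\tilde n} : \|y\|^2\le\alpha\beta\}$$

be the rotated second order cone. It is closed and convex, since it is also defined by $\|(2y,\alpha-\beta)\|\le\alpha+\beta$. In the variables $x=(\tilde x,\tau,u)\in\mathbb R^{\tilde n+2}$, set

$$
\begin{aligned}
\mathcal K&\triangleq\big\{x :\ \tilde x\in\tilde{\mathcal K},\ \ (\tau,u,\tilde x)\in\mathcal R,\ \ \big(\tau,\ \lambda u-\nu_i\tau-(g^i)^T\tilde x,\ R_i\tilde x\big)\in\mathcal R\ \text{ for } i=1,\dots,m\big\},\\
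\mathcal M&\triangleq\{x : H\tilde x=p,\ \tau=1\},\qquad q(x)\triangleq u-\|\tilde x\|^2,\qquad q_0(x)\triangleq f_0(\tilde x).
\end{aligned}\tag{4}
$$

The set $\mathcal K$ is an intersection of linear preimages of closed convex cones, so it is a closed convex cone. We obtain the following explicit form of [4, Theorem 7].

**Theorem 2** *Every conic QCQP (3) is equivalent to the completely positive program (2) formed from the data (4). That is, parts 1–4 of Theorem 1 hold with (3) in place of (1), where part 3 refers to the $\tilde x$-component of $\bar x$.*

*Proof* When $\tau=1$, the conditions involving $\mathcal R$ in (4) say exactly that

$$q(x)\ge0\qquad\text{and}\qquad f_i(\tilde x)\le\lambda\,q(x),\quad i=1,\dots,m .$$

So (4) defines an nSp0-QCQP whose feasible region is

$$\Gamma=\{(\tilde x,1,\|\tilde x\|^2) : \tilde x\text{ is feasible in (3)}\},$$

and it has the same objective as (3).

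A direction $d=(\tilde x,\tau,u)\in L$ has $\tau=0$, so $\|\tilde x\|^2\le\tau u=0$. Hence $d^TQ^0d=\tilde x^TM^0\tilde x=0$, and Theorem 1 applies. The projection $x\mapsto\tilde x$ preserves convex combinations, which transfers part 3 to (3). □

## 5 Conclusions

For an nSp0-QCQP whose objective matrix is copositive over $L$, the full equivalence with the completely positive lifting follows from the single identity $\sum_jF_j=0$ and a sign check on its terms. The simplification comes from treating the objective in the same way as the constraints. For an arbitrary conic QCQP, two additional variables bring the problem into this class, and the copositivity condition then holds with the objective left unchanged.
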